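# GLOBAL BEHAVIOR OF ITERATIVE FACTOR-MODEL IMPUTATION FOR BLOCK-WISE MISSING DATA

Claude

*Autonomous unpublished manuscript*

*Abstract:* Factor models are commonly fitted to incomplete data by filling in the missing entries, extracting principal components, refilling from the fit, and repeating. We study this iteration for a fixed, connected pattern of missing blocks, with a known number of factors and a start at zero. With one strong factor, it attains the complete-data rate on every such pattern, under any missing mechanism and without complete cases. With two or more factors, every pattern with a missing block admits an open set of strong-factor models for which it is inconsistent, however long it runs. The failure is not exceptional. For one missing block and two factors, the second sufficiently weaker than the first, an explicit sign decides between the complete-data rate and divergence to infinity, and half of the generic models diverge. Divergence also has asymptotic probability at least one half for independent Gaussian factors, loadings, and errors with one block missing completely at random. This holds when the dimension is of the order of the sample size $n$, equal fractions of subjects and predictors are affected, and the second factor has relative size $n^{-\gamma}$, $0<\gamma<1/4$.

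*Key words and phrases:* Block-wise missing data, EM algorithm, factor model, factor regression, global convergence, inconsistency, principal component.

## 1. Introduction

Principal components (PC) require a complete data matrix. When entries are missing, a standard remedy is to alternate between computing a rank-$r$ PC fit and replacing the missing entries with their fitted values. This is the majorization algorithm of Kiers (1997), the EM algorithm of Stock and Watson (2002), and the fixed-rank form of Hard-Impute (Mazumder, Hastie and Tibshirani (2010)). It is usually started by filling centered variables with zeros, as in McCracken and Ng (2016). Zhang, Tang and Qu (2020) use it for factor regression on multi-source data in which no subject is completely observed, and they leave its properties as an open question.

The available theory concerns random missingness, other estimators, or accurate starting values. Jin, Miao and Su (2021) analyze the iteration when single entries are missing at random. Bai and Ng (2021), Cahan, Bai and Ng (2023), and Xiong and Pelger (2023) construct noniterative estimators for structured patterns. Su and Wang (2025) study least squares estimation under general patterns, and Zhu, Wang and Samworth (2022) prove local convergence of a related iteration. For block-wise data, Bishop and Yu (2014), Zheng and Tang (2024), Liu, Tian and Tang (2026), and Zheng, De and Kunisky (2026) align separately estimated blocks.

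The underlying least squares problem is known to be difficult. It can have spurious local minima (Srebro and Jaakkola (2003); Ilin and Raiko (2010); Yalçın et al. (2022)), barriers to descent (Dai, Milenkovic and Kerman (2011)), and unattained infima (Gillis and Glineur (2011)). In the other direction, Gamarnik and Misra (2016) prove convergence of alternating least squares for positive rank-one matrices. These results do not tell us whether the usual algorithm, from its usual start, is consistent in a correctly specified factor model with missing blocks.

We answer this question. On a fixed connected pattern with at least one missing block, the iteration is consistent for all strong-factor models if and only if $r=1$. We then determine exactly which generic models fail when one block is missing and there are two factors of sufficiently different sizes. Changing the sign of the smaller factor exchanges success and divergence. Finally, we show that divergence persists, with asymptotic probability at least one half, in a Gaussian model with a weak second factor and data missing completely at random. All of these statements include noise and cover the entire infinite sequence of iterates.

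The cause is as follows. Filling a block with zeros creates a spurious component, which can displace a real factor from the fit. Instead of shrinking, this component rotates at almost constant length until it reproduces the displaced factor on the two adjacent observed blocks. Its sign is fixed by its starting position. If that sign is wrong, the loss is reduced by making the component larger.

Section 2 describes the model and the algorithm. Section 3 presents the results, including their consequences for prediction and two remedies. Section 4 discusses limitations. The Supplementary Material, which follows Section 4, contains the proofs.

## 2. Background

### 2.1. Data structure and factor model

Let $Z$ be the $n\times q$ matrix of predictors, and suppose that
$$Z=\Theta+E,\qquad \Theta=W\Lambda^\top, \tag{2.1}$$
where the factors $W$ and loadings $\Lambda$ have $r$ columns. The number $r$ is fixed and known. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

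The subjects form $k$ groups and the predictors form $K$ sources. Each block $Z_{gj}=W_g\Lambda_j^\top+E_{gj}$ is either observed or missing. The *pattern* is the bipartite graph joining group $g$ to source $j$ when $Z_{gj}$ is observed. It is fixed as $n,q\to\infty$, and we assume throughout that it is connected; otherwise $\Theta$ is not identified. No group needs to observe every source. We use two conditions.

(C1) For all $g$ and $j$, $W_g^\top W_g/n\to\Phi_g$ and $\Lambda_j^\top\Lambda_j/q\to\Psi_j$ in probability, where the limits are nonrandom and positive definite.

(C2) $\|E\|=O_p(\sqrt n+\sqrt q)$.

Subject to (C1), group membership may depend in any way on the factors, the errors, and a response.

### 2.2. Iterative factor-model imputation

Let $\Omega$ set the missing entries of a matrix to zero, and let $\Omega^c=I-\Omega$. Let $\Pi_r$ be the rank-$r$ truncated singular value decomposition, with ties broken arbitrarily. Given a start $X^0$ supported on the missing entries, the iteration is
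$$Z^t=\Omega Z+X^t,\qquad \Theta^t=\Pi_r(Z^t),\qquad X^{t+1}=\Omega^c\Theta^t. \tag{2.2}$$
The estimated factors $\widehat W^t$ are $\sqrt n$ times the $r$ leading left singular vectors of $Z^t$.

A start is *negligible* if $\|X^0\|_F=o_p(\sqrt{nq})$. The start in Section 3.4 of Zhang, Tang and Qu (2020) is a product of normalized eigenvector matrices and has norm $O(n)$. It is therefore negligible if $n=o(q)$, and of order at most $\sqrt{nq}$ if $n=O(q)$.

Put $\mathrm{err}_t=\|\Theta^t-\Theta\|_F/\|\Theta\|_F$. We say that the iteration *succeeds* if, for some constants $\tau<1$ and $M$,
$$P\left\{\mathrm{err}_t\le M\left(\tau^t+\|E\|/\sqrt{nq}\right)\text{ for all }t\ge0\right\}\to1 .$$
A successful iteration reaches the complete-data rate $n^{-1/2}+q^{-1/2}$ (Bai (2003)) in logarithmically many steps.

## 3. Theoretical Properties

### 3.1. One factor

**Theorem 1.** *Let $r=1$. Under* (C1)–(C2), *the iteration succeeds on every connected pattern and from every negligible start.*

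The initial PC fit is generally inconsistent, so this is a global statement. The proof shows that a Kullback–Leibler divergence between the squared imputed values and the squared true values is almost decreasing.

### 3.2. Two or more factors

**Theorem 2.** *Fix $r\ge2$, $M\ge1$, and any connected pattern with a missing block. There exist $t_0$ and a nonempty open set of limits $(\Phi_g,\Psi_j)$ with the following property. Under* (C1)–(C2) *with limits in this set, every start with $\|X^0\|_F\le M\sqrt{nq}$ satisfies*
$$P\left\{\inf_{t\ge0}\mathrm{err}_t\ge\tfrac12\ \text{ and }\ \inf_{t\ge t_0}\mathrm{err}_t\ge M\right\}\to1 .$$

No stopping rule can repair this failure. The theorem includes patterns without complete cases and, when $n=O(q)$, the start of Zhang, Tang and Qu (2020).

### 3.3. A sign rule for one missing block

Theorem 2 does not say how common the unfavorable models are. Consider two groups and two sources, with only $Z_{22}$ missing, and let
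$$\Theta=w\lambda^\top+\varepsilon\,w'\lambda'^\top . \tag{3.1}$$
We impose (C1) on $W=(w,w')$ and $\Lambda=(\lambda,\lambda')$, so that $\varepsilon$ is the relative size of the second factor. Define
$$\Delta_W=\frac{(\Phi_2)_{12}}{(\Phi_2)_{11}}-\frac{(\Phi_1)_{12}}{(\Phi_1)_{11}},\qquad
\Delta_\Lambda=\frac{(\Psi_2)_{12}}{(\Psi_2)_{11}}-\frac{(\Psi_1)_{12}}{(\Psi_1)_{11}}.$$
Thus $\Delta_W$ is the difference between the groups in the regression slope of $w'$ on $w$, and $\Delta_\Lambda$ is its analog for the loadings. Identifying $X^t$ with the imputed block, we say that the iteration *diverges* if
$$\inf_{t\ge0}\|X^t-\Theta_{22}\|_F\ge\tfrac13\|\Theta_{22}\|_F\quad\text{and}\quad\lim_{t\to\infty}\|X^t\|_F=\infty .$$
The limit is taken for the given noisy data set, with $n$ and $q$ held fixed.

**Theorem 3.** *In model* (3.1), *assume* (C1)–(C2), *$\Delta_W\Delta_\Lambda\ne0$, and a negligible start. There is $\varepsilon_0>0$, depending only on the limits in* (C1), *such that the following holds for each fixed $\varepsilon\in(0,\varepsilon_0)$.*

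(i) *If $\Delta_W\Delta_\Lambda<0$, the iteration with $r=2$ succeeds.*

(ii) *If $\Delta_W\Delta_\Lambda>0$, it diverges with probability tending to one.*

Both factors are strong here, because $\varepsilon$ is fixed. Replacing $w'$ with $-w'$ changes the sign of $\Delta_W\Delta_\Lambda$. Hence, for small $\varepsilon$, exactly one of the two models $w\lambda^\top\pm\varepsilon w'\lambda'^\top$ leads to divergence.

For intuition, consider
$$\begin{pmatrix}1&0&1\\0&\varepsilon&\varepsilon\\1&\pm\varepsilon&x\end{pmatrix},$$
which has rank two at $x=1\pm\varepsilon$. Near $x=0$, its smallest singular value is $\varepsilon\pm\varepsilon^2/(1-x)+O(\varepsilon^3)$. Descent moves $x$ toward the truth under the minus sign, and away from it under the plus sign.

### 3.4. Data missing completely at random

If subjects and loadings are independent and identically distributed, and missingness is unrelated to the data, then $\Delta_W=\Delta_\Lambda=0$. We show that sampling fluctuations of the slopes can still cause divergence. Suppose the entries of $Z$ are
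$$w_i\lambda_j+n^{-\gamma}w_i'\lambda_j'+\sigma e_{ij}, \tag{3.2}$$
where all the variables are independent standard normal and $\sigma\ge0$ is fixed. Fix $\pi,\omega\in(0,1)$. The first $\lfloor\pi n\rfloor$ subjects are complete, and the others have only the first $\lfloor\omega q\rfloor$ predictors. Let $\rho$ be the ratio of the smaller to the larger of $\pi^2(1-\omega)$ and $\omega^2(1-\pi)$.

**Theorem 4.** *In model* (3.2), *let $q\asymp n$ and $(1-\rho)/2<\gamma<1/4$. For $r=2$ and $X^0=0$,*
$$\liminf_{n\to\infty}P(\text{the iteration diverges})\ge\tfrac12 .$$

If $\pi=\omega$, every $\gamma\in(0,1/4)$ is allowed, and the missing fraction $(1-\pi)^2$ can be arbitrarily small. The second factor is weak in the sense of Bai and Ng (2023), but it is far above the noise level. In fact, Lemma 4 shows that the one-pass estimate $Z_{21}\{\Pi_2(Z_{11})\}^+Z_{12}$, of the type studied by Cai, Cai and Zhang (2016), has relative error $O_p(n^{-1/2})$.

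### 3.5. Prediction and remedies

**Corollary 1.** *Let $P_t$ be the projection onto the columns of $\widehat W^t$. Consider the models constructed for Theorem 2 with $M$ large, those of Theorem 3*(ii), *or the divergence event in Theorem 4. There is $c>0$ such that, outside an event of vanishing probability, $\|(I-P_t)W\|_F^2\ge cn$ for all sufficiently large $t$.*

The fitted values of a factor regression lie in the range of $P_t$. They therefore miss the regression function $W\alpha$ for at least one coordinate vector $\alpha$.

One remedy is a chain-linked start (Bishop and Yu (2014); Zheng and Tang (2024)). Let $U_g$ contain the $r$ leading left singular vectors of the data observed in group $g$. Let $V_j$ contain the $r$ leading right singular vectors of the data observed from source $j$, and put $C_{gj}=U_g^\top Z_{gj}V_j$. For a missing block $(g,j)$, choose a path $g=g_1,j_1,g_2,\ldots,g_h,j_h=j$, and set
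$$X^0_{gj}=U_gC_{g_1j_1}C_{g_2j_1}^{-1}C_{g_2j_2}\cdots C_{g_hj_h}V_j^\top . \tag{3.3}$$
Another remedy is to raise the rank in stages, as Jain and Netrapalli (2015) do under uniform sampling.

**Proposition 1.** *Assume* (C1)–(C2) *in model* (2.1).

(i) *The iteration succeeds from the start* (3.3).

(ii) *Suppose that $\Phi_g=\pi_g\Phi$ and $\Psi_j=\omega_j\Psi$ for scalars $\pi_g,\omega_j$, and that $\Phi\Psi$ has distinct eigenvalues. Starting from zero, run $t_0$ steps at each of the ranks $1,\ldots,r-1$, and then continue at rank $r$. This procedure succeeds for every sufficiently large fixed $t_0$.*

## 4. Discussion

A decreasing loss and small steps do not show that iterative imputation has worked. By Lemma 3, the steps always tend to zero, so a stopping rule based on successive differences is eventually met even during divergence. For block-wise missing data with several factors, the start should be treated as part of the estimator.

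Several questions remain. The sign rule is proved only for one missing block and two factors, and $\varepsilon_0$ is not explicit. Theorem 4 gives only a lower bound on the probability of divergence, and we do not claim that its range of $\gamma$ is sharp. Our results also do not cover versions of (2.2) that shrink the singular values or restandardize the variables at each step.

## Supplementary Material

### S1. Preliminaries

We divide $Z,\Theta,E$ and the iterates by $\sqrt{nq}$, $W$ by $\sqrt n$, and $\Lambda$ by $\sqrt q$. Matrix remainders are measured in operator norm, with constants free of the dimensions. For matrices of bounded rank, the same bounds hold in Frobenius norm. The residual $R^t=Z^t-\Theta^t$ satisfies
$$(R^t)^\top\Theta^t=0,\qquad R^t(\Theta^t)^\top=0,\qquad X^{t+1}=X^t-\Omega^cR^t. \tag{S.1}$$

We use Weyl's inequality and two standard perturbation facts (Stewart and Sun (1990)). By Wedin's theorem, a perturbation of norm $\eta$ moves a singular subspace separated by a gap $\delta\ge4\eta$ by $O(\eta/\delta)$. Next, let $\Theta$ have rank $r$, nonzero singular values of order one, and column and row projections $P,Q$. For small $\|Y\|$,
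$$\Pi_r(\Theta+Y)=\Theta+\mathcal PY+O(\|Y\|^2),\qquad \mathcal PY=Y-P^\perp YQ^\perp . \tag{S.2}$$

Choose $r\times r$ matrices with $\bar W_g^\top\bar W_g=\Phi_g$ and $\bar\Lambda_j^\top\bar\Lambda_j=\Psi_j$. The *limit model* is the $kr\times Kr$ matrix $\bar\Theta=(\bar W_g\bar\Lambda_j^\top)$. For (3.1), we insert $\mathrm{diag}(1,\varepsilon)$ between the two factors. Under (C1)–(C2), $Z=J\bar\Theta J'^\top+o_p(1)$, where $J,J'$ are block diagonal with orthonormal columns.

**Lemma 1.** *Let $\bar Z^t,\bar\Theta^t$ be the iterates from zero for a fixed $kr\times Kr$ data matrix $\bar\Theta$. Suppose that $\sigma_r(\bar Z^t)>\sigma_{r+1}(\bar Z^t)$ for $t\le t_0$. For every $\zeta>0$, there is $\zeta'>0$ such that*
$$\|Z-J\bar\Theta J'^\top\|+\|X^0\|\le\zeta'\quad\Longrightarrow\quad\max_{t\le t_0}\|\Theta^t-J\bar\Theta^tJ'^\top\|_F\le\zeta .$$
*The same holds if the rank varies with $t$.*

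*Proof.* The map $Y\mapsto JYJ'^\top$ commutes with $\Omega$ and $\Pi_r$, and $\|\Omega Y\|\le kK\|Y\|$. By Wedin's theorem, $\Pi_r$ is continuous at a matrix with a gap, uniformly in the dimensions. Induct on $t$. ∎

**Lemma 2.** *Under* (C1)–(C2), *there are $\zeta>0$ and $\tau<1$ such that, with probability tending to one, $\|\Theta^t-\Theta\|_F\le\zeta$ implies*
$$\|\Theta^{t+1}-\Theta\|_F\le\tau\|\Theta^t-\Theta\|_F+O(\|E\|).$$

*Proof.* A matrix $Y$ in the range of $\mathcal P$ has blocks
$$Y_{gj}=W_g(A_g+B_j)\Lambda_j^\top+F_g\Lambda_j^\top+W_gG_j^\top,\qquad W_g^\top F_g=0,\quad\Lambda_j^\top G_j=0.$$
The three terms are orthogonal. Each $F_g$ and $G_j$ occurs in an observed block. Each $A_g+B_j$ is an alternating sum of such terms along a path of observed blocks. Hence $\|\Omega Y\|_F^2\ge c\|Y\|_F^2$ for a constant $c>0$, and $\mathcal P\Omega^c$ has norm at most $\sqrt{1-c}$ as an operator on matrices with the Frobenius norm. Apply (S.2) to $Z^{t+1}=\Theta+\Omega^c(\Theta^t-\Theta)+\Omega E$. ∎

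Consequently, if the limit iteration has a gap at every step and converges to $\bar\Theta$, the iteration succeeds from every negligible start.

**Lemma 3.** *Let $\Omega Z=\Omega(\Theta^\circ+E^\circ)$, where $\operatorname{rank}\Theta^\circ\le r$ and every observed block of $E^\circ$ has norm at most $\eta$. Put $L(Y)=\|\Omega(\Theta^\circ-Y)\|_F$ and $\eta_1=\sqrt{2rkK}\,\eta$. For any $t_0$ and any $Y$ of rank at most $r$, let*
$$L_*=L(Y)+\|X^{t_0}-\Omega^cY\|_F+2\eta_1 .$$
*Every $\Theta^t$ with $t\ge t_0$ is joined to $Y$ by a path of matrices of rank at most $r$ on which $L\le L_*$. Moreover, $\|R^t\|\le2L_*$ for $t\ge t_0$, and $\sum_{t\ge t_0}\|\Omega^cR^t\|_F^2\le L_*^2$.*

*Proof.* We first show that any matrix of rank at most $r$ can be moved to $\Theta^t$, within that rank, without increasing its distance from $Z^t$. Take an $r$-dimensional space $\mathcal V$ containing its rows, and move linearly to $Z^tP_{\mathcal V}$. The space $\mathcal V$ has an orthonormal basis $v_i\cos\theta_i+v_i'\sin\theta_i$ of principal vectors, with $v_i$ in the leading right singular space of $Z^t$ and $v_i'$ orthogonal to that space. Then
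$$\|Z^tP_{\mathcal V}\|_F^2=\sum_i\left(\|Z^tv_i\|^2\cos^2\theta_i+\|Z^tv_i'\|^2\sin^2\theta_i\right),$$
which does not decrease as the angles are reduced to zero.

Let $\ell(Y')=\|\Omega(Z-Y')\|_F^2$. We have $\ell(Y')\le\|Z^t-Y'\|_F^2$, with equality at $Y'=\Theta^{t-1}$. Concatenating the paths above therefore gives a path on which $\ell\le\ell(Y)+\|X^{t_0}-\Omega^cY\|_F^2$. Each block of $\Theta^\circ-Y'$ has rank at most $2r$, so
$$\left|\ell(Y')-\|\Omega E^\circ\|_F^2-L(Y')^2\right|\le2\eta_1L(Y').$$
This gives $L\le L_*$ on the path. The same inequality bounds the sum, because $\|R^{t+1}\|_F^2\le\|R^t\|_F^2-\|\Omega^cR^t\|_F^2$. Finally, $\|R^t\|=\sigma_{r+1}(Z^t)$ is at most $\|Z^t-Y\|$ for $t=t_0$, and at most $\|Z^t-\Theta^{t-1}\|$ afterward. ∎

### S2. Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* We work in the limit model and omit the bars. We may take $\Theta_{gj}=(\Phi_g\Psi_j)^{1/2}>0$. By connectivity, the Perron–Frobenius theorem, and induction, $Z^t$ is nonnegative and has a simple largest singular value $s_t$, with positive singular vectors $u,v$.

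For an observed pair, $s_tu_g\ge\Theta_{gj}v_j$ and $s_tv_j\ge\Theta_{gj}u_g$. Following paths in the pattern, we see that all entries of $u$ and $v$ are at least a constant times $s_t^{-(k+K)}$. Since $s_t$ is bounded below, $\delta_{gj}=\log(\Theta^t_{gj}/\Theta_{gj})$ satisfies
$$\max|\delta_{gj}|\lesssim1+\|Z^t\|_F^2. \tag{S.3}$$

The array $\delta_{gj}$ is a row term plus a column term. By (S.1), the array $R^t_{gj}\Theta^t_{gj}$ has zero row and column sums. Therefore
$$\sum_{\rm mis}R^t_{gj}\Theta^t_{gj}\delta_{gj}=\sum_{\rm obs}(\Theta^t_{gj}-\Theta_{gj})\Theta^t_{gj}\delta_{gj}\ge0, \tag{S.4}$$
and each term on the right is nonnegative. Define
$$H_t=\sum_{\rm mis}\left\{(X^t_{gj})^2\log\frac{(X^t_{gj})^2}{\Theta_{gj}^2}-(X^t_{gj})^2+\Theta_{gj}^2\right\}\ge0 .$$
On the missing entries, $X^{t+1}=\Theta^t$ and $X^t=\Theta^t+R^t$. Convexity in the squared entries, followed by (S.4) and (S.3), gives
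$$H_{t+1}-H_t\le-2\sum_{\rm mis}\delta_{gj}\left\{2R^t_{gj}\Theta^t_{gj}+(R^t_{gj})^2\right\}\lesssim(1+H_t)\|\Omega^cR^t\|_F^2 .$$
The last factor is summable by Lemma 3, so $H_t$ is bounded. By (S.3), the $\delta_{gj}$ are bounded too. The left side of (S.4) then tends to zero, which forces $\delta_{gj}\to0$ on observed pairs. Connectivity extends this to all pairs. Lemmas 1 and 2 complete the proof. ∎

*Proof of Proposition 1.* (i) Without noise, $C_{gj}=(U_g^\top W_g)(\Lambda_j^\top V_j)$, and (3.3) telescopes to $\Theta_{gj}$. With noise, Wedin's theorem and (C1) give $Z^0=\Theta+o_p(1)$. Apply (S.2) and Lemma 2.

(ii) Up to block rotations, the limit model is the direct sum of $s_1F,\ldots,s_rF$, where $s_1>\cdots>s_r>0$ and $F=(\sqrt{\pi_g\omega_j})$. We claim that during stage $i$ the first $i$ summands follow the one-factor iteration, while the others remain filled with zeros.

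The leading singular values of the first $i$ summands are at least $s_i\|\Omega F\|$, by nonnegativity. They thus exceed all singular values of the later summands. For large $t_0$, the first $i-1$ summands remain arbitrarily close to their rank-one limits. The second singular value of summand $i$ is smaller than its first, and is at most $s_i\|\Omega F\|_F\le s_i\|F\|$, by monotonicity of the residual. Hence $\Pi_i$ selects exactly the leading components of the first $i$ summands, with a gap. The claim follows by induction. The limit iteration converges by the preceding proof, and Lemmas 1 and 2 apply. ∎

### S3. Proof of Theorem 2

We trap the iterates by the sign of a determinant. Razin and Cohen (2020) use a related invariant for gradient flow on matrix factorizations.

The pattern is connected and incomplete, so it contains groups $g_1,g_2$ and sources $j_1,j_2$ among which only $(g_2,j_2)$ is missing. Let $A=\mathrm{diag}(s_1,\ldots,s_r)$, with $s_1>\cdots>s_r>0$. Let $e\in\mathbb R^r$ have nonzero entries, and put
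$$F(x)=\begin{pmatrix}A&e\\e^\top&x\end{pmatrix},\qquad x_*=e^\top A^{-1}e .$$
Take $e$ so large that $\|e\|\ge2s_1$ and $x_*\ge0.9\|F(x_*)\|_F$.

Define a degenerate limit model $\bar\Theta$ as follows. Set $\bar W_{g_1}=\bar\Lambda_{j_1}=A^{1/2}$. Let $\bar W_{g_2}=\bar\Lambda_{j_2}$ have first row $e^\top A^{-1/2}$. Set all remaining rows and blocks to zero. The iterates $\bar Z^t$ are then matrices $F(x_t)$ padded with zeros, with $x_0=0$.

The eigenvalues $\mu_1>\cdots>\mu_{r+1}$ of $F(x)$ solve $\mu-x=\sum_ie_i^2/(\mu-s_i)$ and strictly interlace the $s_i$. Every eigenvector has a nonzero last entry. Since $r\ge2$, we have $0<\mu_r<s_1$. For $x\le0$, the test vector $(e/\|e\|,-1)$ gives $\mu_{r+1}\le s_1/2-\|e\|<-s_1$.

Thus $\Pi_r$ discards $\mu_r$, with a gap. If $\phi$ is its unit eigenvector, then $x_{t+1}=x_t-\mu_r\phi_{r+1}^2$. The decrement is positive and continuous in $x_t$. Hence $x_t\to-\infty$, and the secular equation gives $\mu_r\to s_r$.

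Let $\chi(Y)=\det Y_{g_1j_1}$. The cofactor formula gives
$$\chi(\bar\Theta^t)=\phi_{r+1}^2\prod_{i\ne r}\mu_i<0 .$$

Consider $2r\times2r$ matrices $Y$ of rank at most $r$ on these four blocks. Let $L_0(Y)$ be the Frobenius distance from $\bar\Theta$ on the three observed blocks.

- Suppose $\chi(Y)=0$, and write $Y=UV^\top$ with $r$ columns. Then $U_{g_1}$ or $V_{j_1}$ is singular, so a unit vector annihilates an entire block row or block column of $Y$. Therefore $L_0(Y)\ge s_*:=\lambda_{\min}(A^2+ee^\top)^{1/2}>s_r$.
- Suppose $\chi(Y)<0$. The open segment from $A$ to $Y_{g_1j_1}$ contains a singular matrix, so $L_0(Y)>s_r$.

By compactness, there is $\zeta\in(0,s_*-s_r)$ such that
$$\chi(Y)\le0,\quad L_0(Y)<s_r+\zeta\quad\Longrightarrow\quad\|Y_{g_2j_2}\|_F>2(M+1)\|\bar\Theta\|_F . \tag{S.5}$$
Choose $t_0\ge1$ with $\mu_r(x_{t_0-1})<s_r+\zeta/2$.

Now replace $\bar W_g,\bar\Lambda_j$ with any sufficiently close invertible matrices. Their Gram matrices form a nonempty open set. For data with these limits, $\|Z-J\bar\Theta J'^\top\|$ is below any prescribed constant with probability tending to one. Suppose first that the start is also sufficiently small.

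By Lemma 1, the iterates through time $t_0$ are as close as we wish to the embedded $\bar\Theta^t$. Since $x_t\le0$, they have $\mathrm{err}_t\ge1/2$. Apply Lemma 3 with $\Theta^\circ=J\bar\Theta J'^\top$ and $Y=\Theta^{t_0-1}$, for which $L_*<s_r+\zeta$. The compression $Y'\mapsto J^\top Y'J'$ increases neither rank nor loss. Along the compressed paths, $\chi$ is initially negative and cannot vanish. Thus (S.5) gives $\mathrm{err}_t\ge M$ for all $t\ge t_0$.

Finally, (2.2) is scale equivariant. Multiplying $W$ by a large constant makes every start of normalized norm at most $M$ sufficiently small relative to the signal. ∎

### S4. Dynamics with one missing block

This section is deterministic. In model (3.1), assume that the singular values of $W_1,W_2,\Lambda_1,\Lambda_2$ lie in a fixed compact subset of $(0,\infty)$ and that $\|E\|\le\eta$. Constants depend only on this subset. We assume that $\varepsilon$ and $\eta/\varepsilon$ are sufficiently small. Every statement has a counterpart under transposition, which we mark with a tilde where needed.

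Let $(s,x,y)$ and $(a,p,\tilde p)$ be the first two singular triples of $Z_{11}$. Define
$$m=Z_{12}^\top x,\qquad l=Z_{21}y,\qquad b\beta=Z_{12}^\top p,\qquad\tilde b\tilde\beta=Z_{21}\tilde p,$$
where $b,\tilde b\ge0$ and $\beta,\tilde\beta$ are unit vectors. After rotating the first group and the first source,
$$Z^t=\begin{pmatrix}A&0&B\\0&s&m^\top\\C&l&X^t\end{pmatrix},\qquad
\begin{aligned}A&=ap\tilde p^\top+E_A,\\B&=bp\beta^\top+E_B,\\C&=\tilde b\tilde\beta\tilde p^\top+E_C,\end{aligned} \tag{S.6}$$
where $p^\top E_A$, $E_A\tilde p$, $p^\top E_B$, and $E_C\tilde p$ vanish. We label the three blocks $o,*,2$.

**Lemma 4.** *We have $s,\|l\|,\|m\|\asymp1$, $a,b,\tilde b\asymp\varepsilon$, and $E_A,E_B,E_C=O(\eta)$. Moreover,*
$$\Theta_{22}=lm^\top/s+(b\tilde b/a)\tilde\beta\beta^\top+O(\eta).$$

*Proof.* Weyl's inequality gives the claims for $s$, $a$, and $E_A$. For a unit vector $f$, both $\|Z_{11}^\top f\|$ and $\|Z_{12}^\top f\|$ have the order of $\|\mathrm{diag}(1,\varepsilon)W_1^\top f\|$, up to $O(\eta)$. Taking $f=x,p$ gives the orders of $\|m\|$ and $b$.

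The matrices $T=(\Lambda_2\Lambda_1^+)^\top$ and $\tilde T=W_2W_1^+$ are bounded. Up to $O(\eta)$, we have $Z_{12}=Z_{11}T$, $Z_{21}=\tilde TZ_{11}$, and $\Theta_{22}=\tilde TZ_{11}T$. Substituting $Z_{11}=sxy^\top+ap\tilde p^\top+O(\eta)$ proves the rest. ∎

The spurious component is $D_t=X^t-lm^\top/s$. Write
$$D_t=d_tu_tv_t^\top+Y_t,$$
where the first term is $\Pi_1(D_t)$, $d_t<0$, and the signs of the unit vectors are carried over from one step to the next. For the zero start,
$$u_0=l/\|l\|,\qquad v_0=m/\|m\|,\qquad d_0=-\|l\|\|m\|/s,\qquad Y_0=0.$$
Define
$$G=I-\frac{mm^\top}{s^2+\|m\|^2},\qquad M_v=G-\frac{Gvv^\top G}{v^\top Gv},\qquad z(v)=\frac{\beta^\top Gv}{(\beta^\top G\beta\;v^\top Gv)^{1/2}}.$$
Define $\tilde G,\tilde M_u,\tilde z(u)$ likewise from $l$ and $\tilde\beta$. Put $z_t=z(v_t)$, $\tilde z_t=\tilde z(u_t)$, and
$$\vartheta_t=\max_{i\le t}\max(|z_i|,|\tilde z_i|),\qquad\mu_t=\varepsilon^2\vartheta_t+\eta^2 .$$
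The spectrum of $G$ lies in $[c,1]$ for a constant $c>0$. The same is true of $M_v$ on $v^\perp$, and $M_vv=0$. Since $m$ is an eigenvector of $G$, $z_0$ has the sign and order of $\beta^\top m$.

**Lemma 5.** *Let $X^0=0$. For $t\le\varepsilon^{-5/2}$, we have $d_t=d_0+O(\sqrt\varepsilon)$ and $\|Y_t\|_F+\|v_{t+1}-v_t\|\lesssim\mu_t$. Moreover,*
$$z_{t+1}=(1+\kappa_t)z_t+O\left\{(1-z_t^2)^{1/2}(\varepsilon^3\vartheta_t+\eta^2)+\mu_t^2\right\}, \tag{S.7}$$
*where*
$$\kappa_t=\frac{b^2\|M_{v_t}\beta\|^2}{d_t^2\,v_t^\top Gv_t}\asymp\varepsilon^2(1-z_t^2),\qquad\|M_{v_t}\beta\|=1+O(\vartheta_t).$$

The leading term is a Rayleigh quotient ascent of the kind introduced by Oja (1982). The factor $\vartheta_t$ in the remainder is essential for Theorem 4.

*Proof.* Omit $t$. Suppose inductively that $d\in[2d_0,d_0/2]$ and $\|Y\|_F\le\varepsilon$, and put $h=\mu+\|Y\|_F\lesssim\varepsilon$.

*Step 1: the core.* Merge the blocks $*$ and $2$ into a block $c$. A bar now denotes padding with zero in the coordinate $*$. The $(c,c)$ block of (S.6) is $N=N^\circ+\bar Y$, where
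$$N^\circ=\frac1s\binom sl\binom sm^{\!\top}+d\,\bar u\bar v^\top .$$
This matrix has rank two and singular values of order one. Let $P,Q$ be its column and row projections.

Gram–Schmidt orthogonalization of $(s;m)$ and $\bar v$ gives three facts. The $(2,2)$ block of $Q^\perp$ is $M_v$. We have $\|Q\bar\beta\|\lesssim|z_0|+|z|\lesssim\vartheta$, which proves the claim about $\|M_v\beta\|$. Finally, $(N^\circ)^+\bar u$ lies in the range of $Q$, is orthogonal to $(s;m)$, and has inner product $1/d$ with $\bar v$. Its lower block is therefore $Gv/(d\,v^\top Gv)$.

*Step 2: the singular vectors.* Write $\Theta^t=U\Sigma V^\top$. By Weyl's inequality, $\Sigma$ and $\Sigma^{-1}$ are bounded and $\|R\|\lesssim\varepsilon$. The singular vector equations are
$$U_o\Sigma=AV_o+\bar BV_c,\qquad V_c\Sigma=\bar B^\top U_o+N^\top U_c, \tag{S.8}$$
together with their counterparts. In particular, $U_o,V_o=O(\varepsilon)$.

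Put $\nu=\|P^\perp U_c\|+\|Q^\perp V_c\|$. The first equation gives $(I-pp^\top)U_o=O(\eta)$ and $p^\top U_o\Sigma=a\tilde p^\top V_o+b\bar\beta^\top V_c$. Adding the counterpart yields
$$\|p^\top U_o\|+\|\tilde p^\top V_o\|\lesssim\varepsilon(\vartheta+\nu).$$
By the orthogonality relations after (S.6), the matrices $A^\top U_o$, $\bar B^\top U_o$, and $U_o^\top U_o$ are $O(\mu+\varepsilon^2\nu)$. Applying $Q^\perp$ to the second equation of (S.8), and adding its counterpart, gives $\nu\lesssim h+\varepsilon^2\nu$. Thus $\nu$, these three matrices, and their counterparts are all $O(h)$. It follows that $U_cU_c^\top=P+O(h)$ and $V_cV_c^\top=Q+O(h)$.

*Step 3: the residual.* Since $R_{cc}=N-U_c\Sigma V_c^\top$, (S.8) gives
$$R_{cc}^\top U_c=-\bar B^\top U_o+V_c\Sigma U_o^\top U_o=-Q^\perp\bar B^\top\bar BV_c\Sigma^{-1}+O(\varepsilon h).$$
The middle expression is $O(h)$. Also, $P^\perp R_{cc}Q^\perp=P^\perp\bar YQ^\perp+O(h^2)$. Hence $R_{cc}=O(h)$.

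The pseudoinverse is Lipschitz on matrices of rank two whose singular values are of order one, so $V_c\Sigma^{-1}U_c^\top=(N^\circ)^++O(h)$. Therefore
$$R_{cc}^\top P=-Q^\perp\bar B^\top\bar B(N^\circ)^++O(\varepsilon h).$$
Because $B^\top B=b^2\beta\beta^\top+O(\eta^2)$, we have $\bar B^\top\bar BQ=O(\mu)$. Taking lower blocks and using Step 1, we obtain
$$R_{22}^\top u=-\frac{M_vB^\top BGv}{d\,v^\top Gv}+O(\varepsilon h),\qquad R_{22}=\tilde M_uYM_v+O(\mu+\varepsilon h). \tag{S.9}$$

*Step 4: the update.* Apply (S.2) with rank one to $D_{t+1}=duv^\top+(Y-R_{22})$. By (S.9),
$$d_{t+1}=d+O(\varepsilon h),\qquad v_{t+1}=v+\frac{M_vB^\top BGv}{d^2\,v^\top Gv}+O(\varepsilon h),$$
$$Y_{t+1}=Y-\tilde M_uYM_v+O(\mu+\varepsilon h).$$
The matrices in the last equation have bounded rank. The map $Y\mapsto Y-\tilde M_uYM_v$ is a uniform contraction in Frobenius norm on $u^\perp\otimes v^\perp$. Since $Y_0=0$ and $\mu_t$ is nondecreasing, $\|Y_t\|_F\lesssim\mu_t$. Thus $h\lesssim\mu$ and $d_{t+1}-d_t=O(\varepsilon^3)$, which closes the induction.

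Finally, $\nabla z(v)=M_v\beta/(\beta^\top G\beta\,v^\top Gv)^{1/2}$, and $\|M_v\beta\|^2\asymp\beta^\top M_v\beta\asymp1-z^2$. The Hessian of $z$ is bounded near the unit sphere. Taylor's formula gives (S.7). ∎

**Lemma 6.** *Let $X^0=0$ and $\xi=\varepsilon+\eta^2/\varepsilon^2$. Suppose that $\min(|z_{t_1}|,|\tilde z_{t_1}|)\ge M_0\xi$ for some $t_1\le\varepsilon^{-5/2}/2$, where $M_0$ is a sufficiently large constant. Then there are $t_0\in[1,\varepsilon^{-5/2}]$ and unit vectors $u,v$ such that*
$$D_{t_0}=duv^\top+O(\varepsilon^2),\qquad u=\tilde\beta+O(\xi),\qquad v=\beta+O(\xi),$$
*with $d=\operatorname{sign}(z_{t_1}\tilde z_{t_1})\,d_0+O(\sqrt\varepsilon)$.*

*Proof.* The remainder in (S.7) is $O\{\varepsilon^2\xi(1-z_t^2)^{1/2}+\varepsilon^4\}$. While $M_0\xi\le|z_t|\le1/2$, each step multiplies $z_t$ by at least $1+c\varepsilon^2$. Once $|z_t|\ge1/2$, the arithmetic–geometric mean inequality gives
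$$1-|z_{t+1}|\le(1-c\varepsilon^2)(1-|z_t|)+O(\varepsilon^2\xi^2).$$
The sign never changes. After $O\{\varepsilon^{-2}\log(1/\varepsilon)\}$ steps, both $1-|z_t|$ and $1-|\tilde z_t|$ are $O(\xi^2)$. Since $G$ is well conditioned, $v_t=\operatorname{sign}(z_t)\beta+O(\xi)$, and likewise for $u_t$. Absorb the two signs into $d$. ∎

**Lemma 7.** *There is a constant $\zeta>0$ with the following property, for any start. Suppose that $\varepsilon,\eta/\varepsilon\le\zeta$. Suppose also that, for some $t_0\ge1$, $d\in[2d_0,d_0/2]$, and unit vectors $u,v$,*
$$\|D_{t_0}-duv^\top\|_F\le\zeta\varepsilon,\qquad\|u-\tilde\beta\|\le\zeta,\qquad\|v-\beta\|\le\zeta .$$
*Then $\|D_t\|_F\ge|d|/2$ for all $t\ge t_0$, and $\|D_t\|_F\to\infty$.*

*Proof.* Let $F=(0;s;l)(0;s;m)^\top/s$. Apply Lemma 3 with
$$\Theta^\circ=F+a\,(p;0;\tilde b\tilde\beta/a)(\tilde p;0;b\beta/a)^\top,\qquad
Y=F+d\,(bp/d;0;u)(\tilde b\tilde p/d;0;v)^\top . \tag{S.10}$$
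This gives, for all $t\ge t_0$,
$$L(\Theta^t)\le a+O(\zeta\varepsilon),\qquad\|R^t\|\lesssim\varepsilon,\qquad\sum_{t\ge t_0}\|R^t_{22}\|_F^2\lesssim\varepsilon^2. \tag{S.11}$$

Fix $t$ such that $\|D_i\|_F\ge|d|/2$ for $t_0\le i\le t$. Write $R=R^t$, and form the Schur complement
$$S=\Theta^t-\Theta^t_{\cdot*}\Theta^t_{*\cdot}/\Theta^t_{**}.$$
It has rank one and vanishes in row and column $*$. By (S.11), $S_{22}=D_t+O(\varepsilon)$ and $S_{o2},S_{2o}=O(\varepsilon)$. Since $S$ has rank one, $S_{oo}=O(\varepsilon^2)$, and hence $\Theta^t_{oo}=O(\varepsilon^2)$.

The block $(o,o)$ alone thus contributes at least $a^2-O(\varepsilon^3)$ to $L(\Theta^t)^2$. By (S.11), the other blocks contribute $O(\zeta\varepsilon^2)$. Consequently,
$$S_{o2}=bp\beta^\top+O(\sqrt\zeta\,\varepsilon),\qquad S_{2o}=\tilde b\tilde\beta\tilde p^\top+O(\sqrt\zeta\,\varepsilon).$$
Using rank one again, $S_{oo}$ and $S_{22}$ are multiples of $p\tilde p^\top$ and $\tilde\beta\beta^\top$ up to relative error $O(\sqrt\zeta)$, and
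$$(p^\top S_{oo}\tilde p)(\tilde\beta^\top S_{22}\beta)=(p^\top S_{o2}\beta)(\tilde\beta^\top S_{2o}\tilde p)\ge b\tilde b/2 .$$

In particular, $|\tilde\beta^\top D_i\beta|\ge|d|/4$ for $t_0\le i\le t$. This quantity is negative at $t_0$ and changes by $O(\varepsilon)$ per step, so it is still negative at $t$. Since $R_{oo}=ap\tilde p^\top+O(\zeta\varepsilon)$, we obtain
$$\langle R_{oo},S_{oo}\rangle\le-c\varepsilon^3/\|D_t\|_F .$$

By (S.1), $RS^\top=0$ and $R^\top S=0$. The traces of the $(o,o)$ block of the first equation and the $(2,2)$ block of the second give the exact identity
$$\langle R_{22},S_{22}\rangle=-\langle R_{o2},S_{o2}\rangle=\langle R_{oo},S_{oo}\rangle .$$

Next, block $2$ of $R^\top\Theta^t_{\cdot*}=0$ gives $R_{*2}=O(\varepsilon^2+\|R_{22}\|)$. The counterpart gives the same bound for $R_{2*}$, and block $*$ then gives it for $R_{**}$. Hence $D_t-S_{22}=O(\varepsilon^2+\|R_{22}\|)$. As $D_{t+1}=D_t-R_{22}$,
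$$\|D_{t+1}\|_F^2-\|D_t\|_F^2\ge\frac{2c\varepsilon^3}{\|D_t\|_F}-O\left(\varepsilon^2\|R_{22}\|_F+\|R_{22}\|_F^2\right). \tag{S.12}$$
None of these constants depends on an upper bound for $\|D_t\|_F$.

If $\|D_t\|_F\le|d|$, the right side of (S.12) is at least $-O(\|R_{22}\|_F^2)$, because $\varepsilon^2\|R_{22}\|_F\le\varepsilon^4+\|R_{22}\|_F^2$. By (S.11), the total decrease of $\|D_t\|_F^2$ over such steps is $O(\varepsilon^2)$. Steps have size $O(\varepsilon)$, so the norm cannot pass from $3|d|/4$ to below $|d|/2$. This proves the first claim, and (S.12) holds for all $t\ge t_0$.

Finally, $R^t_{22}\to0$. For any $M$, (S.12) therefore shows that $\|D_t\|_F^2$ eventually increases by at least $c\varepsilon^3/M$ whenever $\|D_t\|_F\le M$. The steps tend to zero, so $\liminf\|D_t\|_F\ge M$. ∎

### S5. Proofs of Theorems 3 and 4 and Corollary 1

We first relate $z_0\tilde z_0$ to the slopes. Subscripts on $w,w',\lambda,\lambda'$ now denote blocks. Put
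$$(f_1,f_2)=x^\top(w_1,w_1'),\qquad(\psi_1,\psi_2)=p^\top(w_1,w_1').$$
Then
$$m=f_1\lambda_2+\varepsilon f_2\lambda_2'+E_{12}^\top x,\qquad b\beta=\psi_1\lambda_2+\varepsilon\psi_2\lambda_2'+E_{12}^\top p, \tag{S.13}$$
$$sy=f_1\lambda_1+\varepsilon f_2\lambda_1'+E_{11}^\top x,\qquad0=\psi_1\lambda_1^\top y+\varepsilon\psi_2\lambda_1'^\top y+p^\top E_{11}y . \tag{S.14}$$
The last equation is $p^\top Z_{11}y=0$, and it implies $\psi_1=O(\varepsilon)$. We also have $s=f_1\tilde f_1+O(\varepsilon)$ and $a=\varepsilon\psi_2\tilde\psi_2+O(\varepsilon^2+\eta)$. Thus $f_1\tilde f_1$ and $\psi_2\tilde\psi_2$ are positive, and each of their four factors has order one.

*Proof of Theorem 3.* Consider first the limit model, where $\eta=0$. Solving (S.14) for $\psi_1$ and substituting in (S.13) gives
$$b\beta^\top m=\varepsilon f_1\psi_2\|\lambda_2\|^2\{\Delta_\Lambda+O(\varepsilon)\}. \tag{S.15}$$
With the counterpart, this shows that $|z_0|$ and $|\tilde z_0|$ are bounded below, and that $z_0\tilde z_0$ has the sign of $\Delta_W\Delta_\Lambda$. Lemma 6 applies with $t_1=0$ and $\xi=\varepsilon$. Through time $t_0$ there is a gap, because $\sigma_2(Z^t)\asymp1$ and $\sigma_3(Z^t)=O(\varepsilon)$.

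(ii) Here $d<0$. For fixed $\varepsilon$, Lemma 1 and Wedin's theorem show that the sample versions of $D_t$, $t\le t_0$, and of $\tilde\beta\beta^\top$ are within $o_p(1)$ of their embedded limits. With probability tending to one, Lemma 7 therefore applies to the noisy data. Lemma 4 gives $X^t-\Theta_{22}=D_t+O(\varepsilon)$ and $\|\Theta_{22}\|_F=|d_0|+O(\varepsilon)$. Divergence follows from Lemma 5 for $t\le t_0$ and Lemma 7 for $t\ge t_0$.

(i) Here $d>0$. In the limit model, the matrix $Y$ in (S.10) satisfies
$$\|Z^{t_0}-Y\|_F^2=(a-b\tilde b/d)^2+O(\varepsilon^4)<a^2,$$
because $ab\tilde b\asymp\varepsilon^3$. Hence $\|R^t\|_F\le a'<a$ for $t\ge t_0$. The gap persists, since $\sigma_2(Z^t)\ge a$.

Return to the original $2\times2$ blocks. We have $\sigma_2(\Theta^t_{11})\ge a-a'$, so $\Theta^t_{22}=\Theta^t_{21}(\Theta^t_{11})^{-1}\Theta^t_{12}$ is bounded. Any limit point $(\Theta',R')$ of $(\Theta^t,R^t)$ has $R'_{22}=0$ and $\Theta'_{11}$ invertible. The equations $R'^\top\Theta'=0$ and $R'\Theta'^\top=0$ give $R'_{12}=R'_{21}=0$, and then $R'_{11}=0$. Thus $\Theta'$ is the true limit matrix. The limit iteration converges, and Lemmas 1 and 2 give success. ∎

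*Proof of Theorem 4.* Put $\varepsilon=n^{-\gamma}$. With probability tending to one, Section S4 applies with $\eta\asymp n^{-1/2}$. Let $\widehat\Delta_W,\widehat\Delta_\Lambda$ be the slope differences computed from the realized factors and loadings. They are independent and symmetric, and $\sqrt n\,\widehat\Delta_W$ and $\sqrt q\,\widehat\Delta_\Lambda$ have nondegenerate normal limits.

*Step 1: the initial sign.* Orthogonalizing $w_1'$ against $w_1$, and $\lambda_1'$ against $\lambda_1$, changes $\Theta_{11}$ by $O_p(\varepsilon n^{-1/2})$. By Wedin's theorem, $x,y$ are within $O_p(n^{-1/2})$ of the normalized $w_1,\lambda_1$. Likewise, $p,\tilde p$ are within $O_p(n^{-1/2}/\varepsilon)$ of the normalized $w_1',\lambda_1'$. These statements hold up to signs.

A bilinear form in a block of $E$ is $O_p(1/n)$ when its vectors are bounded and independent of that block. Therefore
$$f_2=O_p(n^{-1/2}),\qquad x^\top E_{11}\lambda_1'=O_p(1/n),\qquad p^\top E_{11}y=O_p\{1/(n\varepsilon)\}.$$
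The last quantity is $o_p(\varepsilon n^{-1/2})$, since $\gamma<1/4$. From (S.14),
$$\psi_1=-\varepsilon\psi_2\,\lambda_1^\top\lambda_1'/\|\lambda_1\|^2+o_p(\varepsilon n^{-1/2}).$$
The block $E_{12}$ is independent of $x$, $p$, and $\Lambda$, so it contributes $O_p(1/n)$ to $b\beta^\top m$. Thus (S.15) holds with $\widehat\Delta_\Lambda+o_p(n^{-1/2})$ in the braces, and similarly for its counterpart. With probability tending to one half,
$$z_0\tilde z_0>0,\qquad\frac{n^{-1/2}}{\log n}\le|z_0|,|\tilde z_0|\le n^{-1/2}\log n. \tag{S.16}$$
In addition, $s^2\to\pi\omega$; both $\|m\|^2$ and $b^2/\varepsilon^2$ tend to $\pi(1-\omega)$; and both $\|l\|^2$ and $\tilde b^2/\varepsilon^2$ tend to $(1-\pi)\omega$. We work on (S.16), discarding an event of vanishing probability so that these limits hold with deterministic $o(1)$ errors.

*Step 2: the sign is preserved.* Let $t_1$ be the first time that $\vartheta_t\ge(\log n)^{-2}$. We show by induction that, for $t\le t_1$,
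$$\min(|z_t|,|\tilde z_t|)\ge\varepsilon(\log n)^3\vartheta_t. \tag{S.17}$$
It holds at zero by (S.16). Suppose that it holds before time $t$.

By (S.17) and $\eta^2=o\{\varepsilon^2\min(|z_0|,|\tilde z_0|)\}$, the remainder in (S.7) at each earlier time $i$ is $o(\varepsilon^2|z_i|)$. Both coordinates therefore keep their signs and grow by a factor of at least $1+c\varepsilon^2$ per step. This forces $t\lesssim\varepsilon^{-2}\log n$.

Lemma 5 then gives $v_i=v_0+o(1)$, $u_i=u_0+o(1)$, and $d_i=d_0+o(1)$, uniformly for $i<t$. Since $v_0^\top Gv_0\to\omega$ and $u_0^\top\tilde Gu_0\to\pi$,
$$\log\frac{z_t}{z_0}=\{1+o(1)\}\frac{\pi(1-\omega)}{\omega d_0^2}\,\varepsilon^2t,\qquad
\log\frac{\tilde z_t}{\tilde z_0}=\{1+o(1)\}\frac{(1-\pi)\omega}{\pi d_0^2}\,\varepsilon^2t .$$
The ratio of the smaller to the larger growth rate is $\rho$. By (S.16), neither logarithm exceeds $\{1/2+o(1)\}\log n$. Hence
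$$\min(|z_t|,|\tilde z_t|)/\vartheta_t\ge n^{-(1-\rho)/2-o(1)}.$$
Because $\gamma>(1-\rho)/2$, this proves (S.17) at time $t$.

*Step 3: divergence.* At time $t_1\lesssim\varepsilon^{-2}\log n$, both coordinates exceed $\varepsilon\log n$ and $n^{-1/2}/\log n$ in absolute value. They are thus of larger order than $\xi=\varepsilon+\eta^2/\varepsilon^2$, and their product is positive. Lemma 6 gives $d<0$. Lemmas 4, 5, and 7 then give divergence, as in Theorem 3(ii). ∎

*Proof of Corollary 1.* Use the labels $g_1,g_2,j_2$ of Section S3; in Theorems 3 and 4 they are $1,2,2$. With probability tending to one, every vector $f$ in the column space of $W$ satisfies $\|f_{g_1}\|\ge c_1\|f\|$, for a constant $c_1\in(0,1]$. In Theorem 2, $c_1$ does not depend on $M$.

By Lemma 3, the observed block $\Theta^t_{g_1j_2}$ stays bounded relative to $\|\Theta\|_F$. By (S.5) with $M$ large, or by divergence, $\|\Theta^t_{g_2j_2}\|$ eventually exceeds any prescribed multiple of this bound. A combination of the columns of source $j_2$ therefore yields a unit vector in the range of $P_t$ whose restriction to group $g_1$ has norm at most $c_1/4$. Its distance from the column space of $W$ is at least $3c_1/8$.

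The two spaces have the same dimension. Hence some unit vector in the column space of $W$ is at least that far from the range of $P_t$. Since $\sigma_r(W)$ is bounded below, the claim follows. ∎
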